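# Geometric Convergence of Maximum Entropy Inverse Reinforcement Learning for Average-Reward Mean-Field Games without Dual Attainment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximum causal entropy inverse reinforcement learning for finite stationary mean-field games with average reward. Alkır, Saldı, Anahtarcı and Karıksız recently analysed two gradient methods for this problem. For kernel rewards they bound the best gradient norm by $O(k^{-1/2})$ under a minorisation condition. For linear rewards they obtain a linear rate under a spanning condition, given a dual minimiser. We show that under their standing assumptions no dual minimiser exists unless every policy is optimal, and that both methods then converge at the exact rate $\Theta(1/k)$. We then give first-order methods that converge geometrically on every instance, with no ergodicity, minorisation, spanning or attainment hypothesis. The main algorithm reaches relative entropy $\varepsilon$ from the optimal policy in $O(\sigma^{-1/2}\log(1/\varepsilon)+N_0)$ gradient evaluations. Here $\sigma$ is the curvature on the support of that policy, and $N_0$ is explicit and polynomial in the condition numbers. The algorithm needs neither quantity as input. It also returns a non-trivial reward for which the expert is an equilibrium up to a geometrically small error.

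## 1 Introduction

A mean-field game (MFG) describes a large population whose members interact through the distribution of their states (Huang et al., 2006; Lasry and Lions, 2007). A stationary equilibrium consists of a distribution and a policy that is optimal against it and preserves it. Inverse reinforcement learning (IRL) starts from the statistics of such an equilibrium and looks for a policy and a reward that account for them. The maximum causal entropy principle (Ziebart et al., 2010) selects one policy among those that fit.

For discounted MFGs, this principle was developed by Anahtarci et al. (2025a,b), first for linear rewards and then for rewards in a reproducing kernel Hilbert space (RKHS). Statistical guarantees for entropy-regularised models are given by Schlaginhaufen and Kamgarpour (2026) for one agent and by Liao et al. (2026) for MFGs. Our subject is the optimisation problem.

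The closest work is that of Alkır et al. (2026), who treat the average-reward criterion. For RKHS rewards, they prove that gradient ascent on a likelihood score finds a gradient of norm $O(k^{-1/2})$ within $k$ steps, and that a stationary point of the score solves the inverse problem. For linear rewards, they prove linear convergence of gradient descent towards a dual minimiser. In both cases, recovery of the policy presupposes a finite dual solution. However, an expert who optimises exactly avoids some actions, whereas a finite dual parameter gives every action positive probability. The dual optimum is therefore typically at infinity.

This difficulty is familiar from logistic regression and geometric programming. Without a minimiser, the general rates for gradient and coordinate methods are polynomial (Telgarsky, 2012; Ji and Telgarsky, 2018), also with acceleration (Sakabe, 2026). Faster rates are known for completely separable data (Ji et al., 2021; Axiotis and Sviridenko, 2023; Kale et al., 2026). They do not cover the mixed case, in which one component of the parameter must converge while another diverges. There, polylogarithmic dependence on the accuracy has been obtained with ellipsoid and Newton steps (Straszak and Vishnoi, 2019; Bürgisser et al., 2020). We obtain logarithmic dependence using gradient steps and extrapolation alone. To our knowledge this is new even for a single log-sum-exp function.

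### 1.1 Contributions

All results cover linear and RKHS rewards together.

(i) **Exact rate of the existing methods.** Under the assumptions of Alkır et al. (2026), the dual optimum is not attained if some policy is suboptimal (Proposition 5). The last iterates of both of their algorithms then converge at rate $\Theta(1/k)$ in value, gradient norm and primal error (Theorem 6).

(ii) **Geometric convergence with a constant step size.** After a change of variables that removes the soft Bellman equation, Nesterov's iteration with momentum exactly one converges geometrically on every instance. Its limiting velocity defines a reward for which the expert is an exact equilibrium (Theorem 7).

(iii) **An explicit accelerated rate.** Our main result, Theorem 9, gives error at most $\exp(-\sqrt\sigma N/50)$ from $6N$ gradient evaluations, for all $N\ge N_0$. The main new step is to minimise the dual objective at two temperatures simultaneously, which reveals a direction of escape to infinity.

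### 1.2 Organisation

Section 2 states the problem and the earlier results. Section 3 introduces the logit form of the dual and studies its geometry. Section 4 determines the rate of the existing methods. Section 5 presents the two new algorithms, and Section 6 concludes. Auxiliary proofs are in the appendices.

## 2 Preliminaries

### 2.1 Mean-Field Games

Let $\mathcal X$ and $\mathcal A$ be finite state and action spaces, with $|\mathcal A|\ge2$. The mean-field term is frozen at the expert distribution $\mu=\mu_E$, so we omit it from the transition kernel $p(y\mid x,a)$, the rewards and the features. Write $\mathcal X_E$ for the support of $\mu$ and $\mu_{\min}=\min_{x\in\mathcal X_E}\mu(x)$.

For a stationary policy $\pi$, let $\nu_\pi$ be the Cesàro limit of the laws of $(x_t,a_t)$ when $x_0\sim\mu$. This limit exists for every finite chain, and it is *balanced*:
$$\sum_a\nu_\pi(y,a)=\sum_{x,a}p(y\mid x,a)\nu_\pi(x,a),\qquad y\in\mathcal X.$$
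The average reward is $\mathcal J_r(\pi)=\sum_{x,a}\nu_\pi(x,a)r(x,a)$.

The pair $(\pi,\mu)$ is an *$\varepsilon$-mean-field equilibrium* ($\varepsilon$-MFE) for $r$ if $\mu$ is invariant under $\pi$ and $\mathcal J_r(\pi)\ge\sup_{\pi'}\mathcal J_r(\pi')-\varepsilon$. It is an MFE if $\varepsilon=0$. When $\mu$ is invariant under $\pi$, we have $\nu_\pi(x,a)=\mu(x)\pi(a\mid x)$, which we abbreviate to $\mu\pi$.

### 2.2 Maximum Causal Entropy Principle

Let $\varphi:\mathcal X\times\mathcal A\to\mathcal H$ be a feature map into a real Hilbert space, for instance a Euclidean space or an RKHS. Our only standing assumption is that $\mu$ is invariant under an expert policy $\pi_E$, and that $p$, $\varphi$, $\mu$ and $\varphi_E=\sum_{x,a}\mu\pi_E\,\varphi$ are known. The problem of Alkır et al. (2026) is
$$
\begin{aligned}
\textbf{(OPT)}\qquad&\text{maximise}&&H(\pi)=-\sum_{x,a}\mu(x)\pi(a\mid x)\log\pi(a\mid x)\\
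&\text{subject to}&&\sum_{x,a}\mu(x)\pi(a\mid x)\,\big(p(\cdot\mid x,a),\varphi(x,a)\big)=(\mu,\varphi_E).
\end{aligned}
$$
The feasible set is compact, convex and contains $\pi_E$. By strict concavity, the solution $\pi^\star$ is unique on $\mathcal X_E$. We put $H^\star=H(\pi^\star)$ and
$$\|\pi-\pi'\|_\mu=\sum_{x,a}\mu(x)\,|\pi(a\mid x)-\pi'(a\mid x)|.$$

### 2.3 The Score Function and the Log-Partition Dual

Alkır et al. (2026) work under assumptions that imply the first condition below, and they add the second for RKHS rewards. We use these conditions only when comparing with their results.

- **(E)** Every stationary policy has a unique invariant distribution.
- **(M)** There is a measure $\xi\ge0$ with $p(\cdot\mid x,a)\ge\xi$ for all $(x,a)$ and $\kappa=1-\xi(\mathcal X)\in(0,1)$.

Let $\mathcal W=\mathbb R^{\mathcal X}\times\mathcal H$. For $\vartheta=(\zeta,\psi)\in\mathcal W$, put $r^\vartheta(x,a)=\zeta_x+\langle\psi,\varphi(x,a)\rangle$. Under (M), with $\tilde p=p-\xi$, the soft Bellman system
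$$Q_\vartheta(x,a)=r^\vartheta(x,a)+\sum_y\tilde p(y\mid x,a)V_\vartheta(y),\qquad V_\vartheta(x)=\log\sum_ae^{Q_\vartheta(x,a)}\tag{1}$$
is the fixed-point equation of a $\kappa$-contraction. It defines the policy $\pi^\vartheta=e^{Q_\vartheta-V_\vartheta}$ and the score $\mathcal V(\vartheta)=\sum_{x,a}\mu\pi_E\log\pi^\vartheta$.

They prove that $\mathcal V$ is differentiable with an $L$-Lipschitz gradient, where $L$ is of order $(1-\kappa)^{-3}$. They deduce that gradient ascent with step size $s\in(0,1/L]$ satisfies
$$\min_{j<k}\|\nabla\mathcal V(\vartheta_j)\|^2\le\frac{2(\sup\mathcal V-\mathcal V(\vartheta_0))}{sk}.\tag{2}$$
For linear rewards they run gradient descent on the smooth convex function
$$h(\alpha,\beta,\theta)=\log\sum_{x,a}\mu(x)e^{\langle\alpha,\varphi(x,a)\rangle+\langle\beta,\,p(\cdot\mid x,a)-\mu\rangle+\theta_x}-\langle\alpha,\varphi_E\rangle-\langle\theta,\mu\rangle.$$
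The normalised summands form the recovered occupation measure.

## 3 Logit Reformulation

### 3.1 Dual Formulation

Choose $M>0$ such that
$$g(x,a)=M^{-1}\big(p(\cdot\mid x,a),\varphi(x,a)\big)\quad\text{satisfies}\quad\|g(x,a)-g(x,b)\|\le1\ \text{ for all }x,a,b.\tag{3}$$
Set $g_E=M^{-1}(\mu,\varphi_E)$. For $w\in\mathcal W$, define
$$\pi_w(a\mid x)=\frac{e^{\langle w,g(x,a)\rangle}}{\sum_be^{\langle w,g(x,b)\rangle}},\qquad F(w)=\sum_x\mu(x)\log\sum_ae^{\langle w,g(x,a)\rangle}-\langle w,g_E\rangle.$$
Up to scaling, $F$ is $h$ with $\theta$ minimised out. Its gradient $\nabla F(w)=\sum_{x,a}\mu\pi_w\,g-g_E$ is the constraint residual, and evaluating it involves no fixed-point computation. Our iterates lie in the span of the vectors $g(x,a)$, so the Gram matrix suffices in the RKHS case.

**Proposition 1 (Logit form of the score).**

(i) *The function $F$ is convex and $\frac14$-smooth, and*
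$$\mathcal E(w):=F(w)-H^\star=\sum_x\mu(x)\,\mathrm{KL}\big(\pi^\star(\cdot\mid x)\,\|\,\pi_w(\cdot\mid x)\big).$$
*Moreover, $\|\nabla F(w)\|\le\|\pi_w-\pi^\star\|_\mu\le\sqrt{2\mathcal E(w)}$.*

(ii) *Under (M), the map $\Psi(\vartheta)=M(V_\vartheta,\psi)$ is a bi-Lipschitz bijection of $\mathcal W$. Its inverse sends $M(V,\psi)$ to $(\zeta,\psi)$, where*
$$\zeta_x=V(x)-\log\sum_a\exp\Big(\langle\psi,\varphi(x,a)\rangle+\sum_y\tilde p(y\mid x,a)V(y)\Big).\tag{4}$$
*Furthermore, $\pi^\vartheta=\pi_{\Psi(\vartheta)}$, $\mathcal V=-F\circ\Psi$, and $\mathcal V$ is concave.*

The proof is in Appendix A. Optimising over value functions in place of rewards is an established device in single-agent IRL (Dvijotham and Todorov, 2010; Garg et al., 2021). It loses nothing here because the population constraint supplies a free multiplier $\zeta_x$ for each state.

### 3.2 Regularity of the Dual Objective

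We split $F$ into a curved part and a part that vanishes at infinity, following the decomposition used for classification losses by Telgarsky (2012) and Ji and Telgarsky (2018).

For $x\in\mathcal X_E$, let $S_x$ be the support of $\pi^\star(\cdot\mid x)$. Define the *excluded pairs* and the centred features by
$$Z=\{(x,a):x\in\mathcal X_E,\ a\notin S_x\},\qquad\bar g(x,a)=g(x,a)-\sum_b\pi^\star(b\mid x)g(x,b).$$
Then $\|\bar g(x,a)\|\le1$. The covariance operator $\Sigma=\sum_{x,a}\mu\pi^\star\,\bar g\otimes\bar g$ has the finite-dimensional range
$$U=\operatorname{span}\{\bar g(x,a):x\in\mathcal X_E,\ a\in S_x\}.$$
Let $P$ be the orthogonal projection onto $U$, and let $P^\perp=I-P$. Our two condition numbers are
$$\sigma=\text{smallest positive eigenvalue of }\Sigma,\qquad\gamma=\operatorname{dist}\big(0,\operatorname{conv}\{P^\perp\bar g(x,a):(x,a)\in Z\}\big).$$
We set $\sigma=\frac14$ if $U=\{0\}$, and $\gamma=1$ if $Z=\emptyset$. Thus $0<\sigma\le\frac14$ and $\gamma\le1$. We also write
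$$B=(2+\log|\mathcal A|)/\sqrt\sigma.$$

Since $\pi^\star$ is feasible, $F=F_S+R$, where
$$F_S(w)=\sum_{x\in\mathcal X_E}\mu(x)\log\sum_{a\in S_x}e^{\langle w,\bar g(x,a)\rangle},\qquad R(w)=-\sum_{x\in\mathcal X_E}\mu(x)\log\pi_w(S_x\mid x)\ge0.$$
The function $F_S$ is $1$-Lipschitz and depends only on $Pw$. Finally, define the *margin*
$$m(w)=\min_{(x,a)\in Z}\big(-\langle w,\bar g(x,a)\rangle\big),$$
with $m\equiv+\infty$ if $Z=\emptyset$. It is positively homogeneous and satisfies $m(w')\ge m(w)-\|w'-w\|$.

**Lemma 2 (Geometry of the dual).**

(i) *We have $\gamma>0$, and there is $d\perp U$ with $\|d\|\le1$ and $m(d)\ge\gamma$. Every feasible policy vanishes on $Z$.*

(ii) *There is $u^\star\in U$ with $F_S(u^\star)=H^\star$, $\nabla F_S(u^\star)=0$, $\nabla^2F_S(u^\star)=\Sigma$ and $1+\|u^\star\|\le B$.*

(iii) *With $\rho=\rho(w):=\|Pw-u^\star\|$,*
$$\tfrac\sigma3\min\{\rho,\rho^2\}\le F_S(w)-H^\star\le\tfrac18\rho^2,\qquad\|\nabla F_S(w)\|\ge\sigma(1-e^{-\rho}).$$

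(iv) *For all $w,w'$, we have $R(w)\le|\mathcal A|e^{-m(w)}$ and $R(w')\ge e^{-\|w'-w\|}R(w)$.*

In particular, $\mathcal E(u^\star+td)\to0$ as $t\to\infty$, so $\inf F=H^\star$. The infimum is attained exactly when $Z=\emptyset$, because $R>0$ otherwise. Part (iii) also gives
$$\mathcal E(w)\le\sigma/3\quad\Longrightarrow\quad\rho(w)^2\le3\mathcal E(w)/\sigma\le1.\tag{5}$$

**Lemma 3 (Error bound).** *Let $q(w)=\sum_{(x,a)\in Z}\mu(x)\pi_w(a\mid x)$. Then*
$$-\langle\nabla F(w),d\rangle\ge\gamma q(w),\qquad\|\nabla F(w)-\nabla F_S(w)\|\le2q(w).\tag{6}$$
*There is a constant $C$ such that, whenever $\|\nabla F(w)\|$ is sufficiently small,*
$$R(w)+\rho(w)+\mathcal E(w)+\|\pi_w-\pi^\star\|_\mu\le C\|\nabla F(w)\|.$$

Both lemmas are proved in Appendix A. Like Proposition 1(i), they use only the bound in (3) and the feasibility of the constraint $\sum\mu\pi\,g=g_E$. The particular form of $g$ plays no role.

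### 3.3 Recovery of the Reward

Directions of escape correspond to rewards. For $v=M(V,\psi)\in\mathcal W$, set
$$r_v(x,a)=\langle\psi,\varphi(x,a)\rangle+V(x)-\max_b\langle v,g(x,b)\rangle.$$
This reward has the same form as $r^\vartheta$: a feature term plus a function of the state.

**Lemma 4 (Rewards from directions).** *Suppose $m(P^\perp v)\ge0$. Then $\sup_\pi\mathcal J_{r_v}(\pi)=0$, and $(\pi,\mu)$ is a $\|Pv\|$-MFE for $r_v$ for every feasible $\pi$, including $\pi_E$. If $Z\ne\emptyset$, every stationary policy satisfies $\mathcal J_{r_v}(\pi)\le-m(v)\,\nu_\pi(Z)$.*

*Proof.* Let $\Delta_v(x,a)=\max_b\langle v,g(x,b)-g(x,a)\rangle\ge0$. By construction,
$$r_v(x,a)+\sum_yp(y\mid x,a)V(y)-V(x)=-\Delta_v(x,a).$$
Since $\nu_\pi$ is balanced, $\mathcal J_{r_v}(\pi)=-\sum\nu_\pi\Delta_v$. This is non-positive, and it vanishes for a greedy policy.

For $a\in S_x$, the hypothesis gives $\Delta_{P^\perp v}(x,a)=0$, so $\Delta_v(x,a)\le\|Pv\|$ by (3). Feasible policies use only such pairs. On $Z$ we have $\Delta_v\ge m(v)$, because $\max_b\langle v,\bar g(x,b)\rangle\ge0$. ∎

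A positive margin therefore rules out the trivial answer of a constant reward. Every use of an excluded action costs at least $m(v)$.

## 4 Exact Rate of Constant-Step-Size Gradient Methods

We first show that non-attainment is the normal situation.

**Proposition 5 (Non-attainment).** *Assume (E). Suppose $(\pi_E,\mu)$ is an MFE for a reward $r=\langle\psi_E,\varphi\rangle$ under which some stationary policy is strictly suboptimal. Then $Z\ne\emptyset$.*

*Proof.* Let $\pi$ be strictly suboptimal, and suppose $Z=\emptyset$. Then $\mu\pi^\star>0$ on $\mathcal X_E\times\mathcal A$. Since $\mu$ is invariant under $\pi^\star$, no action leads out of $\mathcal X_E$, so $\nu_\pi$ is supported on $\mathcal X_E\times\mathcal A$.

For small $t>0$, the measure $\nu'=(1+t)\mu\pi^\star-t\nu_\pi$ is thus a balanced probability measure. By (E), it is the occupation measure of its own conditional policy $\pi'$. Feature matching gives $\mathcal J_r(\pi^\star)=\mathcal J_r(\pi_E)$. Hence
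$$\mathcal J_r(\pi')=\mathcal J_r(\pi_E)+t\big(\mathcal J_r(\pi_E)-\mathcal J_r(\pi)\big)>\mathcal J_r(\pi_E),$$
which contradicts the optimality of $\pi_E$. ∎

The next theorem sharpens (2) for the same algorithm and proves that its policies converge. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants for all large $k$.

**Theorem 6 (Exact rate).** *Suppose $Z\ne\emptyset$. Fix any initial point and any step size $s\in(0,1/L]$, where $L$ is a Lipschitz constant of the gradient in question.*

(i) *Under (M), the score has no stationary point, and gradient ascent satisfies*
$$\sup\mathcal V-\mathcal V(\vartheta_k)\asymp\|\nabla\mathcal V(\vartheta_k)\|\asymp\|\pi^{\vartheta_k}-\pi^\star\|_\mu\asymp1/k.$$

(ii) *The function $h$ has no minimiser. The gradient descent iterates $z_k$ and their occupation measures $\nu_k$ satisfy*
$$h(z_k)-\inf h\asymp\|\nabla h(z_k)\|\asymp\|\nu_k-\mu\pi^\star\|_1\asymp1/k.$$

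*Proof.* (i) The function $f=-\mathcal V=F\circ\Psi$ is convex and has no minimiser, so it has no stationary point. Put
$$w_k=\Psi(\vartheta_k),\qquad\eta_k=\|\nabla f(\vartheta_k)\|,\qquad\mathcal E_k=\mathcal E(w_k),\qquad R_k=R(w_k)>0.$$
The norm of a gradient equals the local slope of the function, and $\Psi$ is bi-Lipschitz. Hence $\eta_k\asymp\|\nabla F(w_k)\|$. Smoothness and convexity give
$$\tfrac s2\eta_k^2\le\mathcal E_k-\mathcal E_{k+1}\le s\eta_k^2,\tag{7}$$
so $\eta_k\to0$. The map $I-s\nabla f$ is non-expansive, so $\eta_k$ is non-increasing.

We claim that $\eta_k=O(R_k)$. Below, $k$ is large and $C$ denotes constants independent of $k$ and $n$. Lemmas 2(iii) and 3 give $\mathcal E_k-R_k\le C\eta_k^2$. Since $\|w_{k+n}-w_k\|\le Cn\eta_k$, Lemma 2(iv) gives $R_{k+n}\ge e^{-Cn\eta_k}R_k$. Therefore
$$\tfrac{sn}2\eta_{k+n}^2\le\mathcal E_k-\mathcal E_{k+n}\le(\mathcal E_k-R_k)+(R_k-R_{k+n})\le C\eta_k^2+CnR_k\eta_k.$$
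Fix $n$ so large that this implies $\eta_{k+n}^2\le\frac14\eta_k^2+CR_k\eta_k$. Then $\eta_{k+n}\le\frac12\eta_k+CR_k$. Eventually $R_k\le\frac32R_{k+n}$, and so
$$\frac{\eta_{k+n}}{R_{k+n}}\le\frac34\,\frac{\eta_k}{R_k}+C.$$
This proves the claim.

By the claim, Lemma 3 and Proposition 1(i), the quantities $R_k$, $\mathcal E_k$, $\eta_k$ and $\|\pi_{w_k}-\pi^\star\|_\mu$ are all of the same order. Now (7) reads $\mathcal E_k-\mathcal E_{k+1}\asymp\mathcal E_k^2$. Since $\mathcal E_k\to0$, it follows that $1/\mathcal E_{k+1}-1/\mathcal E_k\asymp1$, and hence $\mathcal E_k\asymp1/k$.

(ii) Consider the logit problem with one state, action set $\mathcal X_E\times\mathcal A$, features $(\varphi(x,a),p(\cdot\mid x,a),e_x)$ and target $(\varphi_E,\mu,\mu)$, where $e_x$ is the indicator of $x$. Rescale it as in (3). Its entropy maximiser is $\mu\pi^\star$, so its excluded set is $Z$. After the substitution $\theta_x\mapsto\theta_x+\log\mu(x)$ on $\mathcal X_E$ and the rescaling, its objective equals $h$ up to a constant. The argument for (i) applies with this affine map in place of $\Psi$. ∎

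**Remark.** In the consumer-choice example of Alkır et al. (2026), the Gaussian features are linearly independent. Thus $\pi^\star$ is the deterministic expert, and Theorem 6 applies. Their malware example satisfies neither (E) nor (M), since repairing at the lowest state and waiting at the highest makes both states absorbing. The results of the next section cover both examples.

## 5 Geometrically Convergent Gradient-Based Solutions

### 5.1 Unit Momentum

Gradient descent is slow because its speed along $U^\perp$ tends to zero. We therefore use Nesterov's (1983) iteration with momentum equal to one. Curvature damps the velocity along $U$, while the velocity along $U^\perp$ persists.

> **Algorithm 1 (Gradient Method with Unit Momentum)**
>
> Set $w_0=v_0=0$. For $k=0,1,\dots$, compute
> $$y_k=w_k+v_k,\qquad v_{k+1}=v_k-2\nabla F(y_k),\qquad w_{k+1}=w_k+v_{k+1}.$$
> At step $k$, report the policy $\pi_{y_k}$ and the reward $r_{v_k}$.

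Unit momentum is combined with restarts by Liang et al. (2022), and constant momentum is analysed by Li and Wang (2026), for problems that have a minimiser. Here we must also show that the limiting velocity has a strictly positive margin.

**Theorem 7 (Geometric convergence).** *On every instance, $\sum_k\|\nabla F(y_k)\|^2\le2\log|\mathcal A|$. Moreover, there are $C,c>0$ and $v_\infty\perp U$ with $m(v_\infty)>0$ such that*
$$\mathcal E(y_k)+\|v_k-v_\infty\|\le Ce^{-ck},\qquad k\ge0.$$
*In particular, $(\pi_E,\mu)$ and $(\pi^\star,\mu)$ are exact equilibria for $r_{v_\infty}$.*

*Proof.* **Step 1: Energy.** Write $\nabla_k=\nabla F(y_k)$. Since $w_{k+1}=y_k-2\nabla_k$, smoothness and convexity give
$$F(w_{k+1})\le F(y_k)-\tfrac32\|\nabla_k\|^2\le F(w_k)+\langle\nabla_k,v_k\rangle-\tfrac32\|\nabla_k\|^2.$$
Adding $\frac14\|v_{k+1}\|^2=\frac14\|v_k\|^2-\langle\nabla_k,v_k\rangle+\|\nabla_k\|^2$ yields
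$$\mathcal E(w_{k+1})+\tfrac14\|v_{k+1}\|^2\le\mathcal E(w_k)+\tfrac14\|v_k\|^2-\tfrac12\|\nabla_k\|^2.$$
As $\mathcal E(0)\le\log|\mathcal A|$, the first assertion follows, and $(v_k)$ is bounded. By Lemma 3, $Py_k\to u^\star$. By (6), $\langle v_{k+1}-v_k,d\rangle\ge2\gamma q(y_k)$, so $\sum_kq(y_k)<\infty$.

**Step 2: The component in $U^\perp$.** For $i=(x,a)\in Z$, put $n_i=P^\perp\bar g(x,a)$ and $q_{k,i}=\mu(x)\pi_{y_k}(a\mid x)$. Then $P^\perp\nabla_k=\sum_iq_{k,i}n_i$. Thus $P^\perp v_k$ has a limit $v_\infty$, and
$$P^\perp v_k=v_\infty+\sum_{i\in Z}t_{k,i}n_i,\qquad t_{k,i}=2\sum_{j\ge k}q_{j,i}.$$
Since $y_k=v_1+\dots+v_k+v_k$, we obtain
$$P^\perp y_k=(k+1)v_\infty+\sum_{i\in Z}\lambda_{k,i}n_i,\qquad0<\lambda_{k,i}=t_{k,i}+\sum_{j=1}^kt_{j,i}=o(k).\tag{8}$$
Because $Py_k$ is bounded and $\pi_{y_k}(S_x\mid x)\to1$, we have $q_{k,i}\asymp e^{\langle y_k,n_i\rangle}$. Hence $\langle y_k,n_i\rangle\to-\infty$, and (8) shows that $\langle v_\infty,n_i\rangle\le0$ for every $i$.

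Let $Z_0$ be the set of indices with $\langle v_\infty,n_i\rangle=0$. For $i\notin Z_0$, the sequence $q_{k,i}$ decays geometrically, so $\lambda_{k,i}$ is bounded. Suppose $Z_0\neq\emptyset$, and put $b_k=\sum_{i\in Z_0}\lambda_{k,i}n_i$. Then
$$\sum_{i\in Z_0}\lambda_{k,i}\langle b_k,n_i\rangle=\|b_k\|^2\ge0,$$
so $\max_{i\in Z_0}\langle b_k,n_i\rangle\ge0$. By (8), $\langle y_k,n_i\rangle=\langle b_k,n_i\rangle+O(1)$ for $i\in Z_0$. This contradicts $\langle y_k,n_i\rangle\to-\infty$.

Therefore $Z_0=\emptyset$ and $m(v_\infty)>0$. Both $q(y_k)$ and $\|P^\perp v_k-v_\infty\|$ decay geometrically.

**Step 3: The component in $U$.** The identity $y_{k+1}=y_k+v_k-4\nabla_k$ shows that $Pv_k\to0$. So $X_k=(Py_k-u^\star,Pv_k)\in U\times U$ tends to zero. By Lemma 2(ii) and (6),
$$X_{k+1}=\Gamma X_k+O\big(\|X_k\|^2+q(y_k)\big),\qquad\Gamma=\begin{pmatrix}I-4\Sigma&I\\-2\Sigma&I\end{pmatrix}.$$
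An eigenvalue $\lambda\in(0,\frac14]$ of $\Sigma$ gives a $2\times2$ block with determinant $1-2\lambda$ and trace $2(1-2\lambda)$. The eigenvalues of this block are complex conjugates of modulus $\sqrt{1-2\lambda}<1$.

Hence, in a suitable norm and for large $k$, we have $\|X_{k+1}\|\le\beta\|X_k\|+Cq(y_k)$ with $\beta<1$. So $X_k$ decays geometrically. By (6) and Lemma 3, so do $\nabla_k$ and $\mathcal E(y_k)$. The last assertion follows from Lemma 4. ∎

### 5.2 An Explicit Accelerated Rate

The constant $c$ in Theorem 7 is not explicit. To obtain an explicit rate, we first find a direction of escape, then move far along it, and finally correct the component in $U$.

Our building block is Nesterov's accelerated method, in the form of Auslender and Teboulle (2006). Start from $\omega_0=\chi_0=w$. With $\alpha_t=2/(t+2)$, set
$$\chi_{t+1}=\chi_t-(t+1)\nabla f\big((1-\alpha_t)\omega_t+\alpha_t\chi_t\big),\qquad\omega_{t+1}=(1-\alpha_t)\omega_t+\alpha_t\chi_{t+1},$$
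and write $\mathsf{AG}_T(f,w)=\omega_T$. The following standard estimates need no minimiser. Appendix B contains the proof.

**Lemma 8 (Accelerated gradient estimates).** *Let $f$ be convex, $\frac12$-smooth and bounded below, and let $w^+=\mathsf{AG}_T(f,w)$. For every $\bar w\in\mathcal W$,*
$$f(w^+)\le f(\bar w)+\frac{\|w-\bar w\|^2}{T^2},\qquad\|w^+-\bar w\|^2\le\|w-\bar w\|^2+2T^2\big(f(\bar w)-\inf f\big).$$

> **Algorithm 2 (Two-Temperature Method)**
>
> **Require:** a budget $N\in\mathbb N$. Put $\Lambda=\sqrt N$ and $G(w)=F(w)+F(w/\Lambda)$.
>
> 1. $y\leftarrow\mathsf{AG}_N(G,0)$.
> 2. $w\leftarrow\mathsf{Refine}(\Lambda y)$, $\ w'\leftarrow\mathsf{Refine}(2\Lambda y)$, $\ v\leftarrow(w'-w)/N$.
> 3. **Return** the policy $\pi_w$ and the reward $r_v$.
>
> **Subroutine** $\mathsf{Refine}(z)$. Set $z_0=\mathsf{AG}_N(F,z)$ and $T_0=1$. For $i=0,1,\dots$, as long as $T_0+\dots+T_i\le N$:
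>
> - set $z_{i+1}=\mathsf{AG}_{T_i}(F,z_i)$ and $D_i=F(z_i)-F(z_{i+1})$;
> - set $T_{i+1}=2T_i$ if $i\ge1$ and $D_i>D_{i-1}/2$, and $T_{i+1}=T_i$ otherwise.
>
> Output the last point computed.

The algorithm uses at most $6N$ evaluations of $\nabla F$ and $2N+2$ evaluations of $F$. It does not use $\sigma$, $\gamma$, $U$ or $Z$. Choosing restart lengths by comparing decrements is an idea from Alamo et al. (2019), who assume quadratic growth around a set of minimisers.

Define
$$\delta=\frac1{12}\min\Big\{\sigma,\frac{\mu_{\min}}{|\mathcal A|}\Big\},\qquad N_0=\max\Big\{\frac{40(2+\log|\mathcal A|)^2}{\sigma^2},\ \frac{16\log^2(1/\delta)}{\gamma^2\delta}\Big\}.$$

**Theorem 9 (Main theorem).** *On every instance of (OPT) and for every $N\ge N_0$, the output of Algorithm 2 has the following properties.*

(i) *The policy satisfies*
$$\sum_x\mu(x)\,\mathrm{KL}\big(\pi^\star(\cdot\mid x)\,\|\,\pi_w(\cdot\mid x)\big)=F(w)-\inf F\le e^{-\sqrt\sigma N/50}.$$

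(ii) *The pairs $(\pi_E,\mu)$ and $(\pi^\star,\mu)$ are $e^{-\sqrt\sigma N/100}$-MFEs for $r_v$. Under $r_v$, every stationary policy $\pi$ is suboptimal by at least $\nu_\pi(Z)/3$.*

(iii) *If (M) holds, the parameter $\vartheta=\Psi^{-1}(w)$ given by (4) satisfies*
$$\sup\mathcal V-\mathcal V(\vartheta)\le e^{-\sqrt\sigma N/50},\qquad\|\nabla\mathcal V(\vartheta)\|^2\le2Le^{-\sqrt\sigma N/50}.$$

Part (iii) is the direct counterpart of (2). The proof rests on two lemmas. Both use the following consequences of $N\ge40B^2/\sigma$, $B^2\ge29$ and $\sigma\le\frac14$, where $\varepsilon_0=e^{-N/3}$:
$$B\le\frac\Lambda{12},\qquad\Lambda\ge\frac4\sigma,\qquad N\ge\frac{1160}\sigma,\qquad|\mathcal A|e^{-N/2}\le\varepsilon_0\le\frac1{2N^2}.\tag{9}$$

In the objective $G$, the first term keeps $Py$ near $u^\star$. The second term sees an almost vanishing $U$-component, so it can approach its limiting value only if the margin is at least of order $\Lambda$. The first lemma makes this precise.

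**Lemma 10 (Direction of escape).** *If $N\ge N_0$, then $\rho(y)\le1$ and $m(y)\ge\Lambda$.*

*Proof.* Put $G_S(w)=F_S(w)+F_S(w/\Lambda)$, so that $G(w)=G_S(w)+R(w)+R(w/\Lambda)$. We first note that
$$G_S(w)\le G_S(u^\star)+\delta\quad\Longrightarrow\quad\rho(w)\le1.\tag{10}$$
Indeed, $F_S$ is $1$-Lipschitz and depends only on $Pw$, so the premise gives $F_S(w)-H^\star\le\delta+\rho(w)/\Lambda$. If $\rho(w)>1$, the right-hand side is less than $(\frac\sigma{12}+\frac\sigma4)\rho(w)$. This contradicts Lemma 2(iii).

By (10), $G_S$ has a minimiser $\tilde u\in U$, and $\|\tilde u\|\le B\le\Lambda$. Let $\ell=2\log(1/\delta)>1$ and $\bar w=\tilde u+\Lambda\ell d/\gamma$. Then $m(\bar w)\ge m(\bar w/\Lambda)\ge\ell-1$. Lemma 2(iv) and the definitions of $\delta$ and $N_0$ give
$$R(\bar w)+R(\bar w/\Lambda)\le2e|\mathcal A|\delta^2\le\frac\delta2,\qquad\frac{\|\bar w\|^2}{N^2}\le\frac{2\ell^2}{\gamma^2N}\le\frac\delta2.$$
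The function $G$ is convex and $\frac12$-smooth, so Lemma 8 yields
$$G_S(y)+R(y)+R(y/\Lambda)\le\min G_S+\delta.$$
Hence $R(y/\Lambda)\le\delta$, and $\rho(y)\le1$ by (10).

Fix $(x,a)\in Z$. The bound on $R(y/\Lambda)$ implies
$$\log\Big(1+\frac{e^{\langle y/\Lambda,\bar g(x,a)\rangle}}{\sum_{b\in S_x}e^{\langle y/\Lambda,\bar g(x,b)\rangle}}\Big)\le\frac\delta{\mu(x)}\le\frac1{12|\mathcal A|}.$$
The denominator is at most $|\mathcal A|e^{1/12}$, because $\|Py\|\le B\le\Lambda/12$. Using $e^t-1\le2t$ on $[0,1]$, we obtain $e^{\langle y/\Lambda,\bar g(x,a)\rangle}\le e^{1/12}/6<e^{-1}$. Thus $m(y/\Lambda)\ge1$. ∎

**Lemma 11 (Refinement).** *Let $N\ge N_0$, and suppose $\rho(z)\le2\Lambda B$ and $m(z)\ge N$. Then $z'=\mathsf{Refine}(z)$ satisfies*
$$\|P^\perp(z'-z)\|\le N/4,\qquad\mathcal E(z')\le\min\{\sigma/3,\ e^{-\sqrt\sigma N/50}\}.$$

*Proof.* **Step 1: A single run.** Call $w$ *safe* if $\|P^\perp(w-z)\|\le N/4$, and put $\hat w=u^\star+P^\perp w$. For safe $w$, (9) gives $\|\hat w-z\|\le N/6+N/4$. Hence $m(\hat w)\ge N/2$ and $\mathcal E(\hat w)=R(\hat w)\le\varepsilon_0$.

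Let $w^+=\mathsf{AG}_T(F,w)$ with $w$ safe. Apply Lemma 8 first with $\bar w=\hat w$, and then with $\bar w=(1-t)w+t\hat w$ for $t\in[0,1]$. This gives
$$\rho(w^+)^2+\|P^\perp(w^+-w)\|^2\le\rho(w)^2+2T^2\varepsilon_0,\tag{11}$$
$$\mathcal E(w^+)\le(1-t)\mathcal E(w)+t\varepsilon_0+t^2\rho(w)^2/T^2.\tag{12}$$

**Step 2: Every restart point is safe.** The point $z$ is safe. For the initial run, (11) and (12) with $t=1$ give
$$\|P^\perp(z_0-z)\|\le2\Lambda B+1,\qquad\mathcal E(z_0)\le\varepsilon_0+4B^2/N\le\sigma/3.$$
So $z_0$ is safe, and $\rho(z_0)\le1$ by (5).

Suppose $z_0,\dots,z_{j-1}$ are safe and $z_j$ is computed. Summing (11) and using $\sum_{i<j}T_i\le N$, we get
$$\sum_{i<j}\|P^\perp(z_{i+1}-z_i)\|^2\le1+2N^2\varepsilon_0\le2.$$
Since $j\le N$, the Cauchy–Schwarz inequality yields
$$\|P^\perp(z_j-z)\|\le2\Lambda B+1+\sqrt{2N}\le3\Lambda B\le N/4.$$
By induction every $z_i$ is safe, including the output $z_n$. By (12) with $t=0$, the errors $\mathcal E_i=\mathcal E(z_i)$ are non-increasing. Thus $\mathcal E_i\le\sigma/3$, and $\rho(z_i)^2\le3\mathcal E_i/\sigma$ by (5).

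**Step 3: The rate.** If $\mathcal E_n\le6\varepsilon_0$, the claim holds. Otherwise $\varepsilon_0\le\mathcal E_i/6$ for all $i\le n$. With $\tau=\sqrt{18/\sigma}$, inequality (12) becomes
$$\mathcal E_{i+1}\le\Big(1-\frac{5t}6+\frac{t^2\tau^2}{6T_i^2}\Big)\mathcal E_i,\qquad i<n.$$
Taking $t=3/\tau^2$ shows that $\mathcal E_i\le\tau^2D_i$. Taking $t=1$ shows that $\mathcal E_{i+1}\le\mathcal E_i/3$ whenever $T_i\ge\tau$.

If $T_{i-1}\ge\tau$, then $D_{i-1}\ge2\mathcal E_i\ge2D_i$, so no doubling occurs at index $i$. Consequently $T_i<4\tau$ for all $i\le n$, and there are at most $K=\log_2(4\tau)$ doublings. The stopping rule gives $n+1>N/(4\tau)$.

At a doubling index we have $D_i\le\mathcal E_{i-1}\le\tau^2D_{i-1}$. At every other index $i\ge1$ we have $D_i\le D_{i-1}/2$. Since $\tau^2D_0\le6$, $2\tau^2=2^{2K-3}$ and $K\ge5$,
$$\mathcal E_n\le\tau^2D_{n-1}\le6\,(2\tau^2)^K2^{-(n-1)}\le2^{\,2K^2-N/(4\tau)}.$$
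Finally, $K^2\le2^K=4\tau$, and $N\ge64\tau^2$ by (9). Hence $2K^2\le N/(8\tau)$, and
$$\mathcal E_n\le2^{-N/(8\tau)}\le e^{-\sqrt\sigma N/50}.\qquad∎$$

*Proof of Theorem 9.* For $j\in\{1,2\}$, Lemma 10 gives $m(j\Lambda y)\ge N$ and
$$\rho(j\Lambda y)\le j\Lambda\big(\rho(y)+\|u^\star\|\big)\le2\Lambda B.$$
So Lemma 11 applies to both calls of $\mathsf{Refine}$. Together with Proposition 1(i), this proves (i). Part (iii) follows from Proposition 1(ii) and the inequality $\|\nabla\mathcal V\|^2\le2L(\sup\mathcal V-\mathcal V)$ for $L$-smooth functions.

For (ii), Lemma 11, (5) and (9) give
$$\|Pv\|\le\frac{\rho(w)+\rho(w')}N\le\frac{2\sqrt{3/\sigma}}N\,e^{-\sqrt\sigma N/100}\le\frac1{12}e^{-\sqrt\sigma N/100}.$$
Since $y/\Lambda=(2\Lambda y-\Lambda y)/N$, Lemma 11 also gives
$$\|P^\perp v-y/\Lambda\|\le\frac14+\frac14+\frac{\|Py\|}\Lambda\le\frac7{12}.$$
As $m(y/\Lambda)\ge1$, we conclude that $m(P^\perp v)\ge\frac5{12}$ and $m(v)\ge\frac13$. Lemma 4 completes the proof. ∎

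**Convergence rate.** Relative entropy at most $\varepsilon$ is reached as soon as
$$N\ge\max\{N_0,\ 50\,\sigma^{-1/2}\log(1/\varepsilon)\}.$$
Up to a constant, the second term is the usual bound for Nesterov's method on a smooth $\sigma$-strongly convex function. The margin $\gamma$ enters only through $N_0$. By Proposition 1(i), the policy error and the residuals of both constraints of (OPT) also decay geometrically.

## 6 Conclusion

For an ergodic game whose expert optimises a non-trivial reward in the model class, the maximum causal entropy problem has no finite dual solution. Constant-step-size gradient methods then converge at the exact rate $1/k$. We showed that first-order methods can nevertheless converge geometrically on every finite instance, with an explicit accelerated exponent, and that they recover a reward as well as a policy.

Some questions remain. Theorem 9 gives no bound for $N<N_0$, and we do not claim that $N_0$ or the exponent is optimal. The condition numbers depend on the instance and can degenerate as the state space grows, so continuous spaces need a separate analysis. Finally, as in Alkır et al. (2026), the expert statistics are exact. Estimated statistics may make the constraints infeasible.

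## Appendix A. Proofs From the Logit Reformulation Section

### Proof of Proposition 1

(i) The Hessian of $F$ is $\sum_x\mu(x)\operatorname{Cov}_{\pi_w(\cdot\mid x)}g(x,\cdot)$. A random variable with values in an interval of length one has variance at most $\frac14$. So (3) gives $0\preceq\nabla^2F\preceq\frac14I$.

For a feasible policy $\pi$, substituting $g_E=\sum\mu\pi\,g$ gives
$$F(w)=-\sum_{x,a}\mu(x)\pi(a\mid x)\log\pi_w(a\mid x).\tag{13}$$
Taking $\pi=\pi^\star$ yields the formula for $\mathcal E$. The last two inequalities follow from $\nabla F(w)=\sum\mu(\pi_w-\pi^\star)\bar g$ and from the inequalities of Pinsker and Jensen.

(ii) A function $V$ solves (1) for the parameter $(\zeta,\psi)$ if and only if (4) holds. Since (1) has a unique solution, $\Psi$ is a bijection with the stated inverse. The inverse is Lipschitz because log-sum-exp is. The map $\Psi$ is Lipschitz because contraction gives
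$$\|V_\vartheta-V_{\vartheta'}\|_\infty\le(1-\kappa)^{-1}\|r^\vartheta-r^{\vartheta'}\|_\infty.$$

The difference $Q_\vartheta(x,a)-\langle\Psi(\vartheta),g(x,a)\rangle$ does not depend on $a$. Hence $\pi^\vartheta=\pi_{\Psi(\vartheta)}$, and (13) with $\pi=\pi_E$ gives $\mathcal V=-F\circ\Psi$.

By (1) and the invariance of $\mu$ under $\pi_E$,
$$\mathcal V(\vartheta)=\sum_{x,a}\mu(x)\pi_E(a\mid x)\,r^\vartheta(x,a)-\sum_y\xi(y)V_\vartheta(y).$$
Log-sum-exp is convex and increasing, and $\tilde p\ge0$. So every iterate of (1) started from $V=0$ is convex in $\vartheta$. The limit $V_\vartheta(y)$ is then convex, and $\mathcal V$ is concave. ∎

### Proof of Lemma 2

(i) If $Z=\emptyset$, take $d=0$. Otherwise, suppose $\gamma=0$. Then there are real coefficients $\lambda(x,a)$ on $\mathcal X_E\times\mathcal A$ with $\sum\lambda\bar g=0$, whose restriction to $Z$ is a probability vector. Put
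$$\eta(x,a)=\lambda(x,a)-\pi^\star(a\mid x)\sum_b\lambda(x,b).$$
Then $\sum_a\eta(x,a)=0$, $\sum\eta g=0$, and $\eta=\lambda$ on $Z$. So $\pi^\star+t\eta/\mu$ is a feasible policy for small $t>0$. Its entropy is $H^\star+t\log(1/t)+O(t)$, which exceeds $H^\star$ for small $t$. This contradiction proves $\gamma>0$.

Let $n$ be the point of least norm in the convex hull defining $\gamma$. Then $d=-n/\gamma$ has the stated properties. For a feasible $\pi$,
$$0=\sum_{x,a}\mu\pi\,\langle d,\bar g\rangle\le-\gamma\sum_{Z}\mu\pi,$$
so $\pi$ vanishes on $Z$.

(ii) For policies supported on the sets $S_x$, the constraint is the equation $\sum\mu\pi\,\bar g=0$ in $U$. The constraints are affine, and $\pi^\star$ is positive on these sets. Lagrange multipliers therefore exist: there are $u^\star\in U$ and numbers $c_x$ with
$$\log\pi^\star(a\mid x)=\langle u^\star,\bar g(x,a)\rangle-c_x,\qquad a\in S_x.$$
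Normalisation gives $c_x=\log\sum_{a\in S_x}e^{\langle u^\star,\bar g(x,a)\rangle}$. Averaging under $\pi^\star$ shows that $c_x$ is the entropy of $\pi^\star(\cdot\mid x)$. The three identities follow.

For the norm bound, let $Y_x=-\log\pi^\star(a\mid x)$ with $a\sim\pi^\star(\cdot\mid x)$. Then $\mathbb P(Y_x>\log|\mathcal A|+t)\le e^{-t}$, so $(\mathbb EY_x^2)^{1/2}\le\log|\mathcal A|+\sqrt2$. Hence
$$\sigma\|u^\star\|^2\le\langle u^\star,\Sigma u^\star\rangle=\sum_x\mu(x)\operatorname{Var}Y_x\le(\log|\mathcal A|+\sqrt2)^2.$$
Since $\sqrt\sigma+\sqrt2\le2$, we get $1+\|u^\star\|\le B$.

(iii) This is the self-concordance argument of Bach (2010). For a unit vector $u\in U$, let $\phi(t)=F_S(u^\star+tu)$. Then $\phi''(t)$ is the $\mu$-average of the variance of $\langle u,\bar g\rangle$ under the law proportional to $\pi^\star e^{t\langle u,\bar g\rangle}$.

By (3), this law is at least $e^{-t}\pi^\star$ for $t\ge0$. As $\operatorname{Var}Y=\min_c\mathbb E(Y-c)^2$, we obtain $\sigma e^{-t}\le\phi''(t)\le\frac14$. Integration gives
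$$\phi'(\rho)\ge\sigma(1-e^{-\rho}),\qquad\sigma(e^{-\rho}+\rho-1)\le\phi(\rho)-H^\star\le\rho^2/8.$$
It remains to note that $e^{-\rho}+\rho-1\ge\frac13\min\{\rho,\rho^2\}$.

(iv) Write $R(w)=\sum_x\mu(x)\log(1+o_x(w))$, where
$$o_x(w)=\frac{\sum_{a\notin S_x}e^{\langle w,\bar g(x,a)\rangle}}{\sum_{a\in S_x}e^{\langle w,\bar g(x,a)\rangle}}.$$
The exponents in the denominator have mean zero under $\pi^\star$, so the denominator is at least one. This gives the first bound. By (3), $o_x(w')\ge e^{-\|w'-w\|}o_x(w)$. The second bound follows because $\log(1+co)\ge c\log(1+o)$ for $c\in[0,1]$. ∎

### Proof of Lemma 3

We have $\nabla F(w)=\sum\mu\pi_w\,\bar g$. The product $\langle d,\bar g(x,a)\rangle$ vanishes for $a\in S_x$ and is at most $-\gamma$ on $Z$. This proves the first part of (6).

Let $\pi_w^S(\cdot\mid x)$ be $\pi_w(\cdot\mid x)$ conditioned on $S_x$. Then $\|\pi_w-\pi^S_w\|_\mu=2q(w)$ and $\nabla F_S(w)=\sum\mu\pi_w^S\,\bar g$. This proves the second part.

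By (6) and Lemma 2(iii),
$$q(w)\le\gamma^{-1}\|\nabla F(w)\|,\qquad\sigma\big(1-e^{-\rho(w)}\big)\le(1+2/\gamma)\|\nabla F(w)\|.$$
So $q(w)$ and $\rho(w)$ are $O(\|\nabla F(w)\|)$ when the gradient is small. Once $q(w)\le\mu_{\min}/2$, we have $R(w)\le2q(w)$ and $\mathcal E(w)\le\rho(w)^2/8+2q(w)$.

Finally, $F_S(w)-H^\star$ is the $\mu$-average of $\mathrm{KL}(\pi^\star\|\pi_w^S)$. Pinsker's inequality and Lemma 2(iii) give $\|\pi_w-\pi^\star\|_\mu\le2q(w)+\rho(w)/2$. ∎

## Appendix B. Proof of the Accelerated Gradient Estimates

### Proof of Lemma 8

Put $W_t=t(t+1)/2$, so that $\alpha_tW_{t+1}=t+1$. Fix $t$, and write $y=(1-\alpha_t)\omega_t+\alpha_t\chi_t$ and $\nabla=\nabla f(y)$. Then $\omega_{t+1}=y-\alpha_t(t+1)\nabla$ with $\alpha_t(t+1)\le2$. Smoothness gives
$$W_{t+1}f(\omega_{t+1})\le W_{t+1}f(y)-\tfrac12(t+1)^2\|\nabla\|^2.$$
Convexity gives
$$W_{t+1}f(y)\le W_tf(\omega_t)+(t+1)f(\bar w)+(t+1)\langle\nabla,\chi_t-\bar w\rangle.$$
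The definition of $\chi_{t+1}$ gives
$$(t+1)\langle\nabla,\chi_t-\bar w\rangle-\tfrac12(t+1)^2\|\nabla\|^2=\tfrac12\|\chi_t-\bar w\|^2-\tfrac12\|\chi_{t+1}-\bar w\|^2.$$
Combining these three relations and summing over the steps, we obtain
$$2W_t\big(f(\omega_t)-f(\bar w)\big)+\|\chi_t-\bar w\|^2\le\|w-\bar w\|^2,\qquad t\le T.$$
The first estimate follows from $2W_T\ge T^2$. Since $2W_t\le2T^2$, each $\chi_t$ satisfies the second estimate. So does $\omega_T$, which is a convex combination of $\chi_1,\dots,\chi_T$. ∎
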